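# A Priori Assessment of Bi-Fidelity Approximation: A Trimmed Error Certificate for Arbitrary Models and Its Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-fidelity approximation of rank $r$ is built from at least $r$ runs of an expensive model. We determine how many runs are needed to decide beforehand whether such an approximation can be accurate. For arbitrary low- and high-fidelity models, with no condition on moments, coherence or smoothness, we give a randomized error certificate that uses $O(m+\kappa\sqrt{r\log r})$ high-fidelity runs. Here $m\le r$ and $\kappa\ge1$ are free parameters, and the tolerances $\eta,\gamma$ and the confidence are fixed. With high probability, the certificate is at least the best rank-$r$ mean-square error over all but a fraction $\eta$ of the inputs. It is at most $1+\gamma$ times the best rank-$r$ error over all inputs, plus $1/\kappa$ times the best rank-$m$ error. Omitting some inputs is unavoidable. If the error at rank $j$ is of order at most $j^{-\beta}$, it can be certified at rank $r$ with about $r^{1-1/(2\beta+2)}$ runs. For a random low-fidelity subspace and polynomially many inputs, this cost is optimal up to logarithms among all adaptive procedures. In the spectral norm, by contrast, order $r$ runs can be necessary.

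## 1. Introduction

In uncertainty quantification and design, a quantity of interest (QoI) must be evaluated at many values of the input parameters. An accurate, or *high-fidelity*, model is usually too expensive for this purpose, while a cheap *low-fidelity* model may be too inaccurate. Low-rank bi-fidelity methods [1, 2, 3] use the cheap model to learn how the QoI depends on the inputs. They then lift this dependence to the expensive model through $r$ high-fidelity runs.

The lifting succeeds for some pairs of models and fails for others, so a user would like to know the outcome before paying for the runs. Error estimates derived from the governing equations, such as [4], are tied to particular models. Hampton, Fairbanks, Narayan and Doostan [1] proposed a general, sample-based alternative. For high- and low-fidelity data matrices $H$ and $L$, they bound the spectral error through

$$\epsilon(\tau)=\lambda_{\max}(H^TH-\tau L^TL),$$

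and they estimate $\epsilon(\tau)$ from $n$ random columns. They observe numerically that the estimate is conservative once $n>r$. Related bounds appear in [5]. At this sample size the assessment costs as much as the approximation.

Work in statistics suggests that assessment can be cheaper than construction. For a Gaussian linear model with $r$ features, $O(\sqrt r)$ samples suffice to estimate the unexplained fraction of the variance [6, 7]. Kong and Valiant [8, Theorem 4] extended this to isotropic features and a general response, under a joint fourth-moment condition. Their error is of order $\sqrt{r+n}/n$ times the total variance. For other settings in which accuracy is predicted before training, see [9, 10]. In query complexity, Aaronson and Ambainis [11] and Bravyi, Gosset, Grier and Schaeffer [12] estimate bounded quadratic forms of sign vectors of length $N$ from $O(\sqrt N)$ entries.

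The results in [6, 7, 8, 11, 12] require the unknown vector to be spread out. This is hard to justify for a simulation code. A parametric solution may concentrate near a boundary or a resonance, and a small sample cannot confirm that it does not. The requirement is also relative to the size of the vector. It can therefore be lost when a first approximation is subtracted, which is the step needed to resolve small errors.

### 1.1. Contribution of This Work

We remove this requirement. Theorem 1 gives a certificate for the mean-square error of the best rank-$r$ lifting, after a small fraction of the inputs is omitted. It holds for every pair of models. Its cost does not depend on the number of inputs or the dimension of the QoI, and its dependence on the rank is $\sqrt{r\log r}$. To our knowledge, no earlier test for the distance to an arbitrary $r$-dimensional subspace achieves a cost sublinear in $r$ for unbounded data, even with a scalar QoI.

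Our algorithm uses the sequential importance sampling of [12]. The new ingredient is that each large column is removed by a Schur complement as soon as it is discovered. A large column is then sampled at most once, which forces the part of the problem that remains unknown to contract. Unlike the estimator of [8], the algorithm chooses its inputs adaptively.

Theorem 2 determines the cost of testing a prescribed decay of the error, up to logarithms, for a random low-fidelity subspace and decay that is at least algebraic. Theorem 3 shows that in the spectral norm the sample size $n\approx r$ of [1] cannot be improved in general.

Section 2 describes the method and states the results. Section 3 applies them to two types of decay, and Section 4 concludes. The proofs are in Appendix A.

## 2. Method Detail

Let $H\in\mathbb R^{M\times N}$ have columns $h_1,\dots,h_N$, the high-fidelity QoI at $N$ inputs. The low-fidelity matrix $L$, which corresponds to the same inputs, is known. A *run* reveals one column of $H$, and only runs are counted as cost.

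We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle A,B\rangle=\operatorname{tr}(AB^T)$, and $e_i$ for a coordinate vector. The matrix $A_Y$ consists of the columns of $A$ indexed by $Y$, and $Q_{YY}$ is a principal submatrix. The letters $C$ and $c$ denote positive absolute constants.

### 2.1. The Lifting Error and Its Trimmed Version

Let $X\in\mathbb R^{r\times N}$ be any matrix computed from $L$. Denote its columns by $x_i$ and its first $j$ rows by $X_j$. The rows may be the leading right singular vectors of $L$. They may also come from a pivoted QR factorization, in which case the approximation of [1] has the form $TX$.

The best mean-square error at rank $j$ is

$$\mathcal E_j=\min_T\frac1N\|H-TX_j\|_F^2,\qquad \mathcal E_0=\frac1N\|H\|_F^2 .$$

The following result shows that this error is attainable up to a constant.

**Lemma 1** (Dolbeault and Cohen [13, Theorem 1]). *There is an absolute constant $C_0\ge1$ with the following property. For every $m\le r$, a randomized weighted least-squares method uses at most $C_0m$ runs and returns $T_0$ with*

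$$\mathbb E\,\frac1N\|H-T_0X_m\|_F^2\le C_0\,\mathcal E_m .$$

The theorem in [13] concerns scalar functions. Its sample does not depend on the function, so it applies to all rows of $H$ at once. For $m=0$ we take $T_0X_0=0$.

The quantity that we certify is the *trimmed* error

$$\mathcal E_r^\eta=\min_{T}\ \min_{|\Omega|\ge(1-\eta)N}\ \frac1N\sum_{i\in\Omega}\|h_i-Tx_i\|^2 .$$

**Remark 1.** Trimming is necessary. At least $N-2r$ coordinate vectors lie at squared distance at least $1/2$ from the row space of $X$. Adding a huge entry at a random one of these positions makes $\mathcal E_r$ as large as we like. A procedure with $o(N-2r)$ runs will almost never see that entry.

**Remark 2.** Trimming changes little when the data are spread out. Suppose that, for every $T$, the fourth moment of $\|h_i-Tx_i\|$ over $i$ is at most $\Lambda$ times the square of its second moment. The Cauchy–Schwarz inequality then gives $\mathcal E_r^\eta\ge(1-\sqrt{\Lambda\eta})\,\mathcal E_r$.

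### 2.2. Estimating a Quadratic Form by Eliminating Large Columns

A squared distance to a subspace is a quadratic form, and large columns make its sampling variance uncontrollable. Setting those columns to zero does not work. For example, let $O$ be an orthogonal Hadamard matrix and consider the subspace $\{(u,Ou)\}$. The vector $(e_j,Oe_j)$ lies in it, but replacing its one large entry by zero gives squared distance $1/2$.

We instead minimize over the large columns. Let $Q$ be a known symmetric $K\times K$ matrix with $I\preceq Q\preceq\kappa I$. Let $G\in\mathbb R^{M\times K}$ be unknown, with columns $g_i$. For a threshold $\theta\ge0$, define

$$Z=\{i:\|g_i\|>\theta\},\qquad D=\min\{\langle W,WQ\rangle:\ w_i=g_i\text{ for all }i\notin Z\},\tag{1}$$

where $w_i$ are the columns of $W$. The set $Z$ is unknown, and finding all of it may take $K$ runs. Algorithm 1 estimates $D$ without doing so.

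> **Algorithm 1** (estimate of $D$). The inputs are $Q,\kappa,\theta$ and integers $s\ge1$ and $p\ge6$.
>
> 1. Set $k_0=\lceil p\kappa K/s\rceil$, $k=\lceil p\kappa s\rceil$ and $J=\lceil\log_2(ps)\rceil$. If $k_0\ge K$, read all of $G$ and return $D$.
> 2. Read $k_0$ independent, uniformly random columns. Let $\hat G$ be $K/k_0$ times the sum of $g_ie_i^T$ over the draws with $\|g_i\|\le\theta$. Set $A_0=\hat GQ$, $Y=\emptyset$ and $\hat D=0$.
> 3. For $j=1,\dots,J$, set $A=A_{j-1}$ and $A_j=0$, and repeat the following $k$ times.
>    - (a) Form $F=A-A_YQ_{YY}^{-1}(Q_Y)^T$, with columns $f_i$. Take $F=A$ if $Y=\emptyset$. If $F=0$, skip (b) and (c).
>    - (b) Draw $i$ with probability $q_i=\|f_i\|^2/\|F\|_F^2$. Put $\xi=f_i/q_i$ and read $g_i$.
>    - (c) If $\|g_i\|\le\theta$, add $\xi^Tg_i/k$ to $\hat D$. Otherwise, set column $i$ of $A_j$ to $\xi/k$ and add $i$ to $Y$.
> 4. Return $\hat D$.

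**Lemma 2.** *Algorithm 1 reads at most $k_0+Jk$ columns. If $|Z|\le s$, then*

$$\mathbb E(\hat D-D)^2\le\frac2p\,D\,(D+s\theta^2).$$

For $s=\lceil\sqrt{K/\log K}\rceil$ and fixed $p$, the cost is $O(\kappa\sqrt{K\log K})$. The error bound does not depend on the magnitudes of the large columns.

### 2.3. The Certificate and Its Convergence Analysis

We first subtract a rank-$m$ pilot approximation, as one would a control variate. We then apply Algorithm 1 to a random set of candidate inputs, most of which need not be run.

> **Algorithm 2** (certificate). The inputs are $X,m,\kappa,\eta,\gamma,\delta$. Set
> $$\alpha=\frac{\gamma}{1000},\quad K=\Big\lceil\frac r{\alpha^3\eta}\Big\rceil,\quad s=\Big\lceil\sqrt{\frac K{\log K}}\Big\rceil,\quad b=\Big\lceil\frac K{\alpha s}\Big\rceil,\quad p=\Big\lceil\frac2{\alpha^3}\Big\rceil,\quad\kappa'=\frac{6C_0\kappa}\alpha .$$
>
> 1. Compute $T_0$ by Lemma 1. Let $\bar g_i$ denote column $i$ of $H-T_0X_m$, which one run reveals.
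> 2. Let $\theta$ be the largest value of $\|\bar g_i\|$ over $b$ independent uniform indices.
> 3. Without making any runs, draw independent uniform indices $i_1,\dots,i_K$. Let $B$ be the orthogonal projector of $\mathbb R^K$ onto the null space of $[x_{i_1},\dots,x_{i_K}]$.
> 4. Apply Algorithm 1 to $G=[\bar g_{i_1},\dots,\bar g_{i_K}]$ and $Q=I+(\kappa'-1)B$, with $\kappa'$ in place of $\kappa$. Put $\hat U=(\hat D+s\theta^2)/(\kappa'K)$.
> 5. Take the minimum of $\hat U/(1-5\alpha)$ over $\lceil12/\gamma\rceil$ independent trials of Steps 1–4.
> 6. Return the median $\hat{\mathcal E}$ of $\lceil C\log(2/\delta)\rceil$ independent repetitions of Step 5.

**Theorem 1.** *Let $H\in\mathbb R^{M\times N}$ and $X\in\mathbb R^{r\times N}$ be arbitrary. Let $0\le m\le r$, $\kappa\ge1$, $1/r\le\eta\le1/2$ and $\gamma,\delta\in(0,1)$. Algorithm 2 uses at most*

$$C_\gamma\Big(m+\kappa\sqrt{\frac{r\log r}{\eta}}\Big)\log\frac2\delta$$

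*runs, where $C_\gamma$ is bounded by a polynomial in $1/\gamma$. With probability at least $1-\delta$,*

$$\mathcal E_r^\eta\ \le\ \hat{\mathcal E}\ \le\ (1+\gamma)\,\mathcal E_r+\frac{\mathcal E_m}{\kappa}.\tag{2}$$

The left inequality has no additive term. A poor pilot or a small budget can make the certificate loose, but the probability that it is too small remains at most $\delta$.

For the right inequality, fix the tolerances and divide a budget of $n\gtrsim\sqrt{r\log r}$ runs between the two terms of the cost. The additive term in (2) is then $O(\sqrt{r\log r}/n)$ times the error of a pilot of rank proportional to $n$.

Taking $m=0$ gives a statement about property testing. Suppose that $\mathcal E_0\le1$ and $0<\varepsilon\le1$. Then $O(\varepsilon^{-1}\sqrt{r\log r/\eta})$ runs distinguish $\mathcal E_r\le\varepsilon$ from $\mathcal E_r^\eta\ge2\varepsilon$, for any subspace.

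### 2.4. The Number of Runs Required

A *profile* is a sequence $a_0\ge a_1\ge\dots\ge a_r>0$ of hoped-for errors. A *test* of the profile is a randomized, possibly adaptive procedure that knows $L$ and $X$ and meets two requirements, each with probability at least $2/3$:

- It accepts every $H$ with $\mathcal E_j\le a_j$ for all $j\le r$.
- It rejects every $H$ with $\mathcal E_r^\eta\ge2a_r$.

Define

$$n_\star=\min_{0\le m\le r}\Big(m+\sqrt r\,\frac{a_m}{a_r}\Big)\ \le\ 2r .\tag{3}$$

**Theorem 2.**

*(a) For every $X$, every profile and every $\eta\in[1/r,1/2]$, there is a test that uses at most $Cn_\star\sqrt{\log r/\eta}$ runs.*

*(b) There are an absolute constant $C_1$ and, for each $\rho\in(0,1)$, a constant $c_\rho>0$ with the following property. Suppose that*

$$a_{\lceil\rho r\rceil}\ge C_1a_r,\qquad N\ge4r,\qquad\eta\le1/2,\qquad 1\le n\le c_\rho\,\frac{n_\star}{\log N}.$$

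*Let $X$ have independent standard normal entries. Then, with probability at least $0.9$ over $X$, no test uses at most $n$ runs, even when $M=1$.*

The problem depends on $X$ only through the row spaces of the matrices $X_j$. Part (b) therefore covers any prescribed distinct singular values of $L$, with uniformly random right singular vectors.

The mean-square norm is essential for a cost below $r$.

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $M=r$, $N=4r$ and $1\le n\le cr$, and let $X$ have independent standard normal entries. With probability at least $0.9$ over $X$, no procedure with $n$ runs distinguishes the following two cases with success probability $2/3$ for all $H$ with $\|H\|\le1$:*

$$H=TX\ \text{ for some }T,\qquad\text{and}\qquad\min_T\min_{|\Omega|\ge N/2}\|(H-TX)_\Omega\|\ge c .$$

Suppose $L$ has the same row space as $X$. In the first case $\epsilon(\tau)\le0$ for large $\tau$. In the second case $\epsilon(\tau)\ge c^2$ for all $\tau$, as one sees from vectors in the null space of $L$. Thus estimating $\epsilon(\tau)$ can require order $r$ runs. With Frobenius norms throughout, the same decision takes $O(\sqrt{r\log r})$ runs by Theorem 1.

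## 3. Examples

We consider two analytic examples. In both, $\eta$ is fixed and the rows of $X$ are the leading right singular vectors of $L$.

### 3.1. Test Case 1: Algebraic Decay

Let $\Delta_+$ be the positive part of $H^TH-\tau L^TL$, whose largest eigenvalue is $\max\{\epsilon(\tau),0\}$. Then $H^TH\preceq\tau L^TL+\Delta_+$. Taking the trace over the orthogonal complement of the row space of $X_j$ gives

$$N\mathcal E_j\le\tau\sum_{i>j}\sigma_i(L)^2+\operatorname{tr}\Delta_+ .$$

Suppose that $\sigma_i(L)^2\le Ni^{-\beta-1}$ for some $\beta>0$, which can be checked from the low-fidelity data. If the two models are compatible in the sense that $\operatorname{tr}\Delta_+\le N\tau r^{-\beta}$, then

$$\mathcal E_j\le a_j:=C_\beta\,\tau\,(1+j)^{-\beta},\qquad j\le r .$$

Balancing the two terms of (3) gives

$$n_\star\asymp r^{\,1-\frac1{2\beta+2}},$$

with constants depending on $\beta$. For $\beta=1$, for instance, $O(r^{3/4}\sqrt{\log r})$ runs suffice. The resulting test accepts compatible pairs, and it rejects every pair whose trimmed error is at least $2a_r$.

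For large $r$, this profile satisfies the decay condition of Theorem 2(b) with $\rho$ depending on $\beta$. The exponent is therefore optimal for testing it, when the singular vectors are uniformly random and $4r\le N\le r^{O(1)}$.

### 3.2. Test Case 2: Exponential Decay

Let $a_j=\exp(-\beta j^\nu)$ with fixed $\beta,\nu>0$. For large $r$ and $m\le r/2$ we have $a_m/a_r\ge\sqrt r$, so $n_\star\asymp r$. In the setting of Theorem 2(b), at least $cr/\log N$ runs are necessary. With such fast decay, assessment is essentially as expensive as construction, in agreement with the sample size recommended in [1].

## 4. Conclusions

For any pair of models, the trimmed mean-square error of the best bi-fidelity lifting can be certified without constructing that lifting. The cost is polynomially smaller than the rank when the error decays algebraically. For a random low-fidelity subspace and polynomially many inputs, it is optimal up to logarithms.

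The certificate concerns the best lifting, and an interpolatory lifting may be less accurate. Our constants are large and have not been optimized, so the savings are asymptotic in $r$. The exact logarithmic factors and the optimal dependence on $\eta$ and $\gamma$ remain open.

## Appendix A. Theoretical Exposition

### A.1. Proof of Lemma 2

The count of columns is immediate. We may assume that $k_0<K$.

Let $W$ be the minimizer in (1). Its optimality conditions and the bounds on $Q$ give

$$(WQ)_Z=0,\qquad\|W\|_F^2\le D,\qquad\|WQ\|_F^2\le\kappa D.\tag{A.1}$$

For an $M\times K$ matrix $A$, define $\mathcal V(A)=\langle A,AQ^{-1}\rangle$. Then

$$\mathcal V(A)\le\|A\|_F^2\le\kappa\mathcal V(A),\qquad\langle A,W\rangle^2\le\mathcal V(A)\,D.\tag{A.2}$$

**The initial sample.** Let $G^\circ$ be $G$ with the columns in $Z$ set to zero. Then $\mathbb E\hat G=G^\circ$ and $\|G^\circ\|_F^2\le\|W\|_F^2\le D$. The matrix $W-G^\circ$ is supported on $Z$, so (A.1) gives

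$$\mathbb E\langle A_0,W\rangle=\langle G^\circ,WQ\rangle=D.$$

The draws are independent, and $\|g_i\|\le\theta$ outside $Z$. Hence

$$\operatorname{Var}\langle A_0,W\rangle\le\frac K{k_0}\sum_{i\notin Z}\big(g_i^TWQe_i\big)^2\le\frac{K\theta^2\kappa D}{k_0}\le\frac{s\theta^2D}p.\tag{A.3}$$

Also,

$$\mathbb E\,\mathcal V(A_0)\le\kappa\,\mathbb E\|\hat G\|_F^2\le\kappa\Big(1+\frac K{k_0}\Big)D\le\frac{2sD}p.\tag{A.4}$$

**Elimination.** The set $Y$ is always contained in $Z$. The matrix $F$ of Step 3(a) satisfies

$$F_Y=0,\qquad\langle F,W\rangle=\langle A,W\rangle,\qquad\|F\|_F^2\le\kappa\mathcal V(A).\tag{A.5}$$

The first identity is direct. The second holds because

$$\langle A-F,W\rangle=\langle A_YQ_{YY}^{-1},(WQ)_Y\rangle=0 .$$

For the third, expanding the definition gives

$$\mathcal V(F)=\mathcal V(A)-\operatorname{tr}\big(A_YQ_{YY}^{-1}A_Y^T\big)\le\mathcal V(A),$$

and we apply (A.2).

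**One sweep.** Fix $j$ and condition on the state at the start of the $j$th pass through Step 3. Let $(\ell_t,\xi_t)$ be the index and vector drawn in the $t$th repetition. A skipped repetition contributes zero to all sums below. Let $S_j$ be the total added to $\hat D$ during the sweep.

Since $F_Y=0$, no index of $Z$ is drawn twice. Since $w_i=g_i$ outside $Z$, it follows that

$$S_j+\langle A_j,W\rangle=\frac1k\sum_{t=1}^k\xi_t^Tw_{\ell_t},\qquad\|A_j\|_F^2=\frac1{k^2}\sum_{t=1}^k\|\xi_t\|^2\,\mathbf 1\{\ell_t\in Z\}.\tag{A.6}$$

The absence of cross terms in the second identity is the purpose of the elimination.

Given the earlier repetitions, $\xi_t^Tw_{\ell_t}$ has mean $\langle F,W\rangle=\langle A_{j-1},W\rangle$. By (A.1) and (A.5), its second moment is

$$\sum_{q_i>0}\frac{(f_i^Tw_i)^2}{q_i}\le\|F\|_F^2\|W\|_F^2\le\kappa\mathcal V(A_{j-1})D .$$

Therefore

$$\Delta_j=S_j+\langle A_j,W\rangle-\langle A_{j-1},W\rangle$$

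has conditional mean zero, and its conditional second moment is at most $\mathcal V(A_{j-1})D/(ps)$.

Similarly, the conditional mean of $\|\xi_t\|^2\mathbf 1\{\ell_t\in Z\}$ is

$$\sum_{i\in Z,\ q_i>0}\frac{\|f_i\|^2}{q_i}\le s\|F\|_F^2\le s\kappa\mathcal V(A_{j-1}).$$

By (A.2) and (A.6),

$$\mathbb E\,\mathcal V(A_j)\le\frac{s\kappa}k\,\mathbb E\,\mathcal V(A_{j-1})\le\frac12\,\mathbb E\,\mathcal V(A_{j-1}).\tag{A.7}$$

**Conclusion.** Telescoping gives

$$\hat D-D=\Big[\langle A_0,W\rangle-D+\sum_{j=1}^J\Delta_j\Big]-\langle A_J,W\rangle .$$

The bracket is a sum of martingale differences. By (A.3), (A.4) and (A.7), its second moment is at most $s\theta^2D/p+4D^2/p^2$. By (A.2), the last term has second moment at most $2^{-J}(2s/p)D^2\le2D^2/p^2$. Since $p\ge6$,

$$\mathbb E(\hat D-D)^2\le\frac{2s\theta^2D}p+\frac{12D^2}{p^2}\le\frac2pD(D+s\theta^2).\qquad\square$$

### A.2. Proof of Theorem 1

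We first show that the candidate inputs cannot hide a large trimmed error. The argument uses the classical recursion for least-squares residuals [14] and an exchangeability bound on leverage scores, as in [15].

**Lemma 3.** *Let $0<\alpha\le1/10$ and $K\ge r/(\alpha^3\eta)$. Fix a set $\mathcal Z\subset\{1,\dots,N\}$ with $|\mathcal Z|\le\alpha\eta N$. For independent uniform indices $i_1,\dots,i_K$, put*

$$R_t=\min_T\sum_{u\le t,\ i_u\notin\mathcal Z}\|h_{i_u}-Tx_{i_u}\|^2 .$$

*Then $R_K\ge(1-4\alpha)K\mathcal E_r^\eta$ with probability at least $1-2\alpha$.*

*Proof.* Assume that $\omega=\mathcal E_r^\eta/\eta$ is positive. For every $T$,

$$\frac1N\sum_{i\notin\mathcal Z}\min\Big\{\frac{\|h_i-Tx_i\|^2}\omega,\,1\Big\}\ge(1-\alpha)\eta.\tag{A.8}$$

To see this, first include all indices in the sum. If more than $\eta N$ squared residuals exceed $\omega$, the average is at least $\eta$. Otherwise the remaining indices form an admissible set $\Omega$, and they contribute at least $\mathcal E_r^\eta/\omega=\eta$. Removing $\mathcal Z$ loses at most $\alpha\eta$.

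Let $(\tilde h_t,\tilde x_t)$ equal $(h_{i_t},x_{i_t})$ if $i_t\notin\mathcal Z$, and zero otherwise. Let $T_{t-1}$ be the minimum-norm minimizer for $R_{t-1}$, and define

$$d_t=\tilde h_t-T_{t-1}\tilde x_t,\qquad\Sigma_t=\sum_{u\le t}\tilde x_u\tilde x_u^T,\qquad\lambda_t=\tilde x_t^T\Sigma_t^+\tilde x_t\in[0,1].$$

By the normal equations, the objective for $R_t$ at $T_{t-1}+E$ equals

$$R_{t-1}+\|d_t\|^2-2d_t^TE\tilde x_t+\|E\Sigma_t^{1/2}\|_F^2 .$$

We have $\|E\tilde x_t\|\le\sqrt{\lambda_t}\,\|E\Sigma_t^{1/2}\|_F$. Thus, with $\zeta_t=\min\{\|d_t\|^2/\omega,1\}$,

$$R_t-R_{t-1}\ge(1-\lambda_t)\|d_t\|^2\ge\omega(\zeta_t-\lambda_t).\tag{A.9}$$

All sums below run over $\alpha K<t\le K$. The leverage scores of the first $t$ samples are exchangeable and sum to at most $r$, so $\mathbb E\lambda_t\le r/t$. Hence $\mathbb E\sum\lambda_t\le r/\alpha$. By Markov's inequality, with probability at least $1-\alpha$,

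$$\sum\lambda_t\le r/\alpha^2\le\alpha\eta K .$$

By (A.8), each $\zeta_t\in[0,1]$ has conditional mean at least $(1-\alpha)\eta$. Convexity gives

$$\mathbb E\big[e^{-\alpha\zeta_t}\mid\text{past}\big]\le\exp\big(-(\alpha-\alpha^2/2)(1-\alpha)\eta\big).$$

With $\mu=(1-\alpha)^2\eta K$, it follows that

$$\mathbb P\Big(\sum\zeta_t\le(1-\alpha)\mu\Big)\le e^{-\alpha^2\mu/2}\le e^{-1/(4\alpha)}\le\alpha .$$

Outside these two events, summing (A.9) gives

$$R_K\ge\omega\eta K\big((1-\alpha)^3-\alpha\big)\ge(1-4\alpha)K\mathcal E_r^\eta.\qquad\square$$

*Proof of Theorem 1.* Consider one trial of Steps 1–4. Let $Z$ and $D$ be as in (1), and put

$$\mathcal Z=\{i\le N:\|\bar g_i\|>\theta\},\qquad U=\frac{D+s\theta^2}{\kappa'K}.$$

Then $Z=\{t:i_t\in\mathcal Z\}$.

**The large columns.** By exchangeability, a fresh uniform index lies in $\mathcal Z$ with probability at most $1/(b+1)\le\alpha s/K$. Markov's inequality shows that each of the events

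$$|\mathcal Z|\le sN/K\qquad\text{and}\qquad|Z|\le s$$

fails with probability at most $\alpha$. Moreover, $s/K\le K^{-1/2}\le\alpha\eta$, because $\eta\ge1/r$.

**Lower bound.** We have $Q\succeq\kappa'B$. The rows of $T_0X_m$ lie in the row space of $X$, so subtracting the pilot does not change any least-squares residual. Therefore

$$D\ge\kappa'\min\{\|WB\|_F^2:\ w_t=\bar g_{i_t}\text{ for }t\notin Z\}=\kappa'R_K .$$

The set $\mathcal Z$ is determined before $i_1,\dots,i_K$ are drawn, so Lemma 3 applies conditionally on Steps 1 and 2.

When $|Z|\le s$, Lemma 2 and Chebyshev's inequality give $|\hat U-U|\le\alpha U$, except with probability $2/(p\alpha^2)\le\alpha$. Altogether, with probability at least $1-5\alpha$,

$$(1-5\alpha)\,\mathcal E_r^\eta\le\hat U\le(1+\alpha)U.\tag{A.10}$$

**Upper bound.** The choice $W=G$ is feasible in (1), so

$$D\le\|G\|_F^2+\kappa'\|GB\|_F^2 .$$

Lemma 1 gives $\mathbb E\|G\|_F^2\le KC_0\mathcal E_m$ and $\mathbb E\theta^2\le bC_0\mathcal E_m$. Evaluating the sampled least-squares objective at the minimizer for $\mathcal E_r$ gives $\mathbb E\|GB\|_F^2\le K\mathcal E_r$. Since $1+sb/K\le3/\alpha$,

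$$\mathbb E U\le\bar U:=\mathcal E_r+\frac{\mathcal E_m}{2\kappa}.$$

By Markov's inequality, $U\le(1+\gamma/4)\bar U$ with probability at least $\gamma/5$. Combining this with (A.10), with probability at least $\gamma/5-5\alpha\ge\gamma/6$ we have

$$\frac{\hat U}{1-5\alpha}\le\frac{(1+\alpha)(1+\gamma/4)}{1-5\alpha}\,\bar U\le(1+\gamma)\mathcal E_r+\frac{\mathcal E_m}\kappa .$$

**Repetition.** The minimum in Step 5 violates the upper bound in (2) with probability at most $e^{-2}$. It violates the lower bound with probability at most $5\alpha\lceil12/\gamma\rceil\le0.065$. It therefore satisfies (2) with probability greater than $3/4$. By Hoeffding's inequality, the median in Step 6 satisfies (2) with probability at least $1-\delta$.

**Cost.** One trial uses at most

$$C_0m+b+k_0+Jk\le C_0m+Cp\kappa'\sqrt{K\log K}$$

runs. Since $K\le2r/(\alpha^3\eta)$ and $\eta\ge1/r$, the stated bound follows. $\square$

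### A.3. Proofs of Theorems 2 and 3

For Theorem 2(a), let $m$ attain the minimum in (3). Apply Theorem 1 with $\gamma=1/4$, $\delta=1/3$ and $\kappa=2a_m/a_r$, and accept if $\hat{\mathcal E}<2a_r$. If the profile holds, the right side of (2) is at most $7a_r/4$. If $\mathcal E_r^\eta\ge2a_r$, the left side of (2) forces rejection.

For the lower bounds, we may assume that a procedure reads exactly $n$ distinct columns. We use three standard facts about a $j\times N$ standard Gaussian matrix $X_j$; see [16, 17].

- **(G1)** If $j\ge64n\log(eN/n)$, then, with probability at least $1-(eN)^{-1}$, every $n\times n$ principal submatrix of $X_j^TX_j/j$ is at least $I/4$.
- **(G2)** If $j\ge C\log N$, then, with probability at least $0.99$, the matrix $X_j^TX_j/j$ has diagonal entries in $[1/2,2]$ and off-diagonal entries of magnitude at most $C\sqrt{\log N/j}$.
- **(G3)** $\|X_j\|\le\sqrt j+\sqrt N+t$ with probability at least $1-e^{-t^2/2}$.

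Fact (G1) follows from the bound $\mathbb P(\sigma_{\min}<\sqrt j-\sqrt n-t)\le e^{-t^2/2}$ for a $j\times n$ Gaussian matrix. Take $t=\sqrt j/4$ and sum over the subsets of columns.

**Lemma 4.** *There is an absolute $c_0>0$ with the following property. Let $N\ge4r$, fix $X\in\mathbb R^{r\times N}$, and let $\xi\sim\mathcal N(0,\Delta)$ with $\Delta\succeq I/2$. With probability at least $1-2^{-N}$,*

$$\min_{t\in\mathbb R^r}\ \min_{|\Omega|\ge N/2}\|(\xi^T-t^TX)_\Omega\|^2\ge c_0N .$$

*Proof.* For a fixed $\Omega$, the minimum over $t$ stochastically dominates $\chi_d^2/2$ for some $d\ge N/4$. Apply $\mathbb P(\chi_d^2\le xd)\le(ex)^{d/2}$ with $ex=2^{-16}$, and sum over at most $2^N$ sets. $\square$

The next lemma shows that a component of moderate rank hides information as well as white noise does.

**Lemma 5.** *Let $\Xi$ have independent rows with law $\mathcal N(0,\Sigma)$. Suppose that $\Sigma_{SS}\succ\sigma^2I$ for all $|S|\le n$, where $\sigma>0$. Let $\Xi_0$ have independent standard normal entries. Any adaptive procedure that reads $n$ columns of $\tilde H+\Xi$ can be simulated exactly by one that reads $n$ columns of $\tilde H+\sigma\Xi_0$. The simulation does not depend on the fixed matrix $\tilde H$.*

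*Proof.* Fix the internal randomness of the procedure, and put $\Lambda=\Sigma-\sigma^2I$. When column $i$ is requested, read it from $\tilde H+\sigma\Xi_0$ and add a vector $\zeta_i$. Draw each entry of $\zeta_i$ from its Gaussian conditional law given the earlier additions in the same row, with covariance $\Lambda$. This uses only submatrices of $\Lambda$ of size at most $n$, which are positive definite.

The sequence of answers $y$ determines the requested indices $S=S(y)$. By the chain rule, the joint density of the answers and the additions is

$$\varphi_{\sigma^2I}(y-\tilde H_S-\zeta)\,\varphi_{\Lambda_{SS}}(\zeta),$$

where $\varphi$ denotes the Gaussian density with independent rows and the indicated covariance. Integrating over $\zeta$ gives $\varphi_{\Sigma_{SS}}(y-\tilde H_S)$. This is the density of the answers in the original problem. $\square$

The following is a version of the Gaussian distinguishing bound of Aaronson and Ambainis [11]. We include a proof.

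**Lemma 6.** *Let $N\ge2$, and let $I+\Gamma$ be an $N\times N$ covariance matrix with $\Gamma_{ii}=0$ and $|\Gamma_{ij}|\le\nu\le1/(2n)$. For any adaptive procedure that reads $n$ entries, the laws of its output under $\mathcal N(0,I+\Gamma)$ and $\mathcal N(0,I)$ differ in total variation by at most $Cn\nu\sqrt{\log N}$.*

*Proof.* Work under $\mathcal N(0,I+\Gamma)$ and fix the internal randomness. Let $S$ be the set read before step $t$. Then $\|(I+\Gamma_{SS})^{-1}\|\le2$. By the formula for Gaussian conditioning, distinct unread entries have conditional covariance of magnitude at most $\nu+2n\nu^2\le2\nu$. The entry read at step $t$ has conditional variance $v_t\in[1-2n\nu^2,1]\subset[1/2,1]$.

Consider the conditional mean of any one entry, stopped just before that entry is read. It is a martingale whose increments are conditionally Gaussian with variance at most $8\nu^2$. It is therefore sub-Gaussian with variance parameter $8n\nu^2$. Taking the maximum over the $N$ entries, the conditional mean $\mu_t$ of the entry read at step $t$ satisfies

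$$\mathbb E\mu_t^2\le Cn\nu^2\log N .$$

We have $v-1-\log v\le(1-v)^2$ on $[1/2,1]$. The relative entropy of the two laws of the answers is thus

$$\frac12\sum_{t=1}^n\mathbb E\big[\mu_t^2+v_t-1-\log v_t\big]\le Cn^2\nu^2\log N .$$

Pinsker's inequality completes the proof. $\square$

*Proof of Theorem 2(b).* Set

$$C_1=\frac{800}{c_0},\qquad r'=\lceil\rho r\rceil,\qquad m=\lceil C_2n\log N\rceil,$$

where the absolute constant $C_2$ is large enough for (G1) and (G2). Since $n_\star\le2r$, a small $c_\rho$ ensures that $m\le\min\{n_\star/2,r'\}$.

Put $\kappa=a_m/(C_1a_r)$. The decay condition gives $\kappa\ge1$. Definition (3) gives $\sqrt r\,a_m/a_r\ge n_\star-m\ge n_\star/2$, so

$$\kappa\ge\frac{n_\star}{2C_1\sqrt r}.\tag{A.11}$$

Fix an $X$ that satisfies (G1) for $j=m$ and (G2) for $j=m$ and $j=r'$. This event has probability at least $0.9$. Write $\Sigma_j=X_j^TX_j/j$, and let $\Delta$ be the diagonal part of $\Sigma_{r'}$. With $\lambda=2a_r/c_0$, define

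$$H^T=\sqrt\lambda\,(\sqrt\kappa\,z+\xi),\qquad z\sim\mathcal N(0,\Sigma_m),$$

where $\xi$ is independent of $z$. We compare two laws for $\xi$.

**First law: $\xi\sim\mathcal N(0,\Sigma_{r'})$.** Here $\mathcal E_{r'}=0$, $\mathbb E\mathcal E_m\le2\lambda$ and $\mathbb E\mathcal E_0\le4\kappa\lambda$. By Markov's inequality, with probability at least $0.98$,

$$\mathcal E_0\le400\kappa\lambda=a_m,\qquad\mathcal E_m\le200\lambda\le a_{r'} .$$

By monotonicity, $\mathcal E_j\le a_j$ for every $j$.

**Second law: $\xi\sim\mathcal N(0,\Delta)$.** The vector $z$ lies in the row space of $X$. Lemma 4 therefore gives $\mathcal E_r^\eta\ge c_0\lambda=2a_r$ with probability at least $1-2^{-N}$.

The acceptance probabilities of a test under these two laws must differ by more than $1/4$. We show that they cannot.

Apply Lemma 5 with $\Sigma=\kappa\Sigma_m$ and $\sigma^2=\kappa/8$. It suffices to compare

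$$\mathcal N(0,\kappa I/8+\Sigma_{r'})\qquad\text{and}\qquad\mathcal N(0,\kappa I/8+\Delta).$$

These covariances have the same diagonal. After rescaling the entries, we are in the setting of Lemma 6 with $\nu=C\kappa^{-1}\sqrt{\log N/r'}$. By (A.11),

$$n\nu\sqrt{\log N}\le\frac{C\,n\log N}{\sqrt\rho\,n_\star}\le\frac{Cc_\rho}{\sqrt\rho}.$$

For small $c_\rho$, the hypothesis of Lemma 6 holds and the total variation is below $1/4$. This is a contradiction. $\square$

*Proof of Theorem 3.* For small $c$, the condition $1\le n\le cr$ forces $r$ to be large, and it allows (G1) with $j=r$. With probability at least $0.9$, the matrix $X$ satisfies (G1) and $\|X\|\le2\sqrt N$. Fix such an $X$.

Let $T$ be an $r\times r$ standard Gaussian matrix, let $u$ be uniform on $\{\pm r^{-1/2}\}^r$, and let $\xi\sim\mathcal N(0,I_N)$, all independent. Compare

$$H_0=\frac{r^{-1/2}TX}{7\sqrt N}\qquad\text{and}\qquad H_1=\frac{r^{-1/2}TX+\frac14u\xi^T}{7\sqrt N}.$$

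By (G3), both matrices have norm at most $1$ with probability at least $0.99$. The matrix $H_0$ belongs to the first case of the theorem. Multiplying $H_1$ by $u^T$ and applying Lemma 4 shows that its trimmed spectral error is at least $\sqrt{c_0}/28$, with probability at least $1-2^{-N}$. A successful procedure would therefore distinguish the two laws with advantage greater than $1/4$.

Apply Lemma 5 with $\Sigma=X^TX/r$ and $\sigma^2=1/8$. After rescaling, the columns are independent given $u$. Their law is $\mathcal N(0,I)$ in the first case and $\mathcal N(0,I+uu^T/2)$ in the second. Adaptive selection of the columns then gives no advantage.

We finish with the usual second-moment calculation for a spiked covariance, as in [18]. If $u'$ is an independent copy of $u$, the $\chi^2$ divergence for $n$ columns satisfies

$$1+\chi^2=\mathbb E\Big(1-\tfrac14(u^Tu')^2\Big)^{-n/2}\le\mathbb E\,e^{n(u^Tu')^2/4}\le\Big(1-\frac n{2r}\Big)^{-1/2}.$$

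The last step uses that $u^Tu'$ is sub-Gaussian with variance parameter $1/r$. For small $c$, the total variation is below $1/4$, which is a contradiction. $\square$
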